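# A Tight Limit on Self Reported Baseline Demand Response With Quadratic Utility and Risk Averse Consumers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self reported baseline programs call a random subset of consumers and penalize the others for departing from their reports. With quadratic utility and risk neutral consumers, the extra consumption of those not called cancels the expected reduction of those called. We determine how much can be recovered when consumers are risk averse. The mean baseline is private. The curvature of the utility and the risk attitude, which is any optimized certainty equivalent, are known. We bound the operator's saving under every program that is individually rational before the random draw. For a regular prior, the bound is the classical screening formula with a risk term added and the inverse hazard rate capped at a constant. It is tight when consumption is certain. For monotone mean–variance consumers with coefficient $\gamma$ and certain consumption, the best saving that can be guaranteed over a wide range of baselines tends to $(\sqrt{S_0}-1/\sqrt{2\gamma})_+^2$, where $S_0$ is the saving with known baselines. Finally, we construct an exponential tariff that keeps this saving under uncertain consumption, provided that the law of the uncertainty is known and its range satisfies an explicit bound.

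## I. Introduction

An incentive-based Demand Response (DR) program pays for the difference between a baseline and metered consumption. The baseline cannot be observed, and the consumer benefits when it is overstated. Muthirayan, Baeyens, Chakraborty, Poolla and Khargonekar [1] let each consumer report its own baseline. The System Operator (SO) calls the consumer with probability $p$ and pays $\pi_2$ per unit of measured reduction. A consumer who is not called is penalized for deviating from the report. For a utility with curvature $-1/d$ and a quadratic penalty, they show that inflation is $O(p)$ and at least $dp\pi_2/(1-p)$. They conclude that, apart from recruitment, the SO's cost is within $O(p+\epsilon)$ of optimal. Here $\epsilon$ is the half width of a deadband that absorbs uncertainty in consumption.

That cost counts the load change of the called consumers only. During the same event, each uncalled consumer raises its expected load by $dp\pi_2/(1-p)$. There are $(1-p)/p$ of them for each called consumer, who reduces by $d\pi_2$. The net reduction is therefore zero for every $p$.

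Random calling does have a use, because it makes overstating the baseline a gamble. This paper asks how much net reduction can be bought from a consumer who dislikes gambles, and at what cost.

### A. Our Contribution

We retain the quadratic utility of [1] and its requirement that participation be attractive before the draw. The consumer may be risk averse, and the SO may use arbitrary messages, lotteries and payments. The SO knows $d$ and the risk attitude. Consumers cannot insure against the draw.

1. **A bound for all programs.** Theorem 1 bounds the expected saving for every optimized certainty equivalent and every regular prior on the mean baseline. When consumption is certain, the bound is the exact supremum, and a single baseline report suffices to approach it. Theorem 2 gives the corresponding worst-case result for a wide range of baselines.

2. **An exact price for net reduction.** For mean–variance consumers with widely dispersed baselines, the unavoidable surcharge over the cost with known baselines is $1/\sqrt{\gamma d}$ per kWh. It is attained under certain consumption (Corollary 1). For a season of events, one report and one draw are optimal in the same limit (Corollary 2).

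3. **No deadband cost.** For mean–variance consumers, Theorem 3 removes the $O(\epsilon)$ term entirely. It requires a known law of the uncertainty and the inequality (7), which relates $\epsilon$ to the reduction sought.

### B. Related Work

*Self reported baselines.* The closest lower bound we know is in [2]. It concerns risk neutral consumers with piecewise linear utility and mechanisms with linear rewards and penalties. The kink in that utility prevents the cancellation described above. The contract in [3] uses quadratic utility and rare calls, and it records that uncalled consumers consume their inflated reports. A mechanism for repeated events, with payoffs measured by long-run averages, is given in [4]. The relation between incentive compatible rebates and peak pricing is studied in [5].

*Screening.* We use the envelope and virtual cost method of [6], [7]. The risk neutral case of Theorem 1 is their classical formula. The idea that risk can relax incentive constraints appears in auctions [8], [9], in random contracts [10], [11], and in opaque incentive schemes [12]. In particular, [11] characterizes when a deterministic contract can be improved locally by randomizing. Our contribution is the global optimum for private baselines and the tariff for uncertain consumption. Two features of our special cases have precedents. Insuring the truthful agent completely is optimal in the auctions of [13], and approaching the first best through rare extreme outcomes goes back to [14].

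Section II sets up the model, and Section III relates net reduction to risk. Section IV contains the bounds and the constructions. Section V compares them with rare calling, and Section VI concludes. Proofs are in the Appendix.

## II. Problem Setup

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $b$, $\theta$ | Mean baseline and random deviation from it |
| $f$, $q$ | Baseline report and consumption |
| $x$ | True reduction, $b+\theta-q$ |
| $t$, $w$ | Net payment to the consumer and its gain |
| $\pi$ | Value to the SO of one kWh of reduction |
| $U(b)$, $s(b)$ | Consumer's rent and SO's saving |
| $S_0$ | Saving with a known baseline, $d\pi^2/2$ |

### A. Market Model

We consider a DR event that is known when reports are made. A consumer is small relative to the market, so each kWh of its reduction lowers the SO's net procurement cost by a constant $\pi>0$. This applies whether or not the consumer is called. A fixed reduction target is treated in Section IV-D.

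### B. Consumer Model

The true baseline is $b+\theta$. The consumer privately knows its type $b\in B=[\underline b,\bar b]$, and we write $W=\bar b-\underline b>0$. The deviation $\theta$ is independent of $b$, has mean zero, and satisfies $|\theta|\le\epsilon$. It is realized at the time of consumption. We say that consumption is *certain* if $\theta=0$.

The utility has second derivative $-1/d$ in $q$. Relative to staying out, a consumer who reduces by $x$ and receives $t$ therefore gains
$$w=t-\frac{x^2}{2d}.$$
We do not impose $q\ge0$. The single-event constructions below satisfy it when $\underline b\ge d\pi+\epsilon$.

The consumer values a random gain by an *optimized certainty equivalent* [15],
$$\mathcal U(w)=\max_{\eta\in\mathbb R}\{\eta+\mathbb E\,v(w-\eta)\}.\tag{1}$$
Here $v:\mathbb R\to\mathbb R$ is concave and nondecreasing, with $v(0)=0$ and $v(z)\le z$. Put $\psi(z)=z-v(z)$, which is convex and has its minimum value zero at the origin. For bounded $w$, the maximum in (1) is attained and
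$$\mathcal U(w)=\mathbb Ew-\min_\eta\mathbb E\psi(w-\eta).$$
The functional $\mathcal U$ is monotone and concave, and $\mathcal U(w+c)=\mathcal U(w)+c$ for constants $c$. It is also a maximum of linear functions of the law of $w$, so the consumer gains nothing by randomizing its own strategy.

We use four standard cases.

- *Risk neutral:* $v(z)=z$, as in [1].
- *Mean–variance*, in its monotone form [16]: $v(z)=z-\gamma z^2/2$ for $z\le1/\gamma$, and $v$ is constant beyond. Then $\mathcal U(w)=\mathbb Ew-\frac\gamma2\operatorname{Var}w$ whenever $w-\mathbb Ew\le1/\gamma$.
- *Mean–CVaR* [17]: weight $1-\beta$ is placed on the mean, and weight $\beta\in(0,1]$ on the mean of the worst fraction $\alpha\in(0,1)$ of outcomes. The slope of $v$ is $1-\beta$ for $z>0$ and $1-\beta+\beta/\alpha$ for $z<0$.
- *Exponential:* $v(z)=(1-e^{-\gamma z})/\gamma$.

### C. Demand Response Programs

Under any set of rules, the strategy of a type determines a joint law of $(\theta,q,t)$. Any other type can produce the same law by imitation. Our bounds use only this fact.

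**Definition 1.** A *program* is a measurable family $(P_b)_{b\in B}$ of laws of $(\theta,q,t)$, with $(q,t)$ bounded uniformly in $b$, such that:

1. no type $b$ values another law $P_{b'}$ above $P_b$;
2. the value $U(b)$ of $P_b$ to type $b$ is nonnegative.

The *saving* from type $b$ is $s(b)=\mathbb E_{P_b}[\pi x-t]$.

The bound on $(q,t)$ is arbitrary and does not enter the results. A type that declines to participate has $x=t=0$. The behavior of other consumers, when independent of $b$, is part of the randomness of the program.

The programs we construct are *mechanisms* with the two stages of [1]. The consumer first reports $f\in B$. The SO then makes a random draw and announces its outcome, after which the consumer learns $\theta$ and consumes. The payment depends only on $f$, $q$ and the draw. An indifferent consumer is assumed to participate and report truthfully.

If the baseline were observable, the SO would ask for $x=d\pi$, pay $x^2/(2d)$, and save $S_0=d\pi^2/2$.

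## III. Baseline Report and Net Reduction

### A. The Risk Neutral Consumer

The cancellation noted in the Introduction holds for every reward and penalty that depend on $f-q$. For smooth convex penalties it also follows from [1, Theorem 1].

**Lemma 1.** *Let the consumer be risk neutral and free to report any real $f$. Suppose that the payment depends only on $f-q$ and on a draw whose law does not depend on $f$. Then every optimal strategy has $\mathbb Ex=0$. If participation is individually rational, the saving is at most $-\mathbb Ex^2/(2d)$.*

*Proof.* See Appendix A.

### B. The Risk Averse Consumer

A risk averse consumer gives more weight to the outcomes in which it gains less. Its optimal report then sets a weighted mean of $x$ to zero, and the unweighted mean can be positive.

**Definition 2.** A *gamble* is a pair $(z,M)$ of bounded random variables such that $\mathbb EM=1$ and $M$ is almost surely a supergradient of $v$ at $z$.

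The weight $M$ is nonnegative, and $(0,1)$ is the trivial gamble. For any bounded random variable $y$, concavity gives $v(z+y-\eta)\le v(z)+M(y-\eta)$. Hence
$$\mathcal U(z)=\mathbb Ev(z),\qquad \mathcal U(z+y)\le\mathcal U(z)+\mathbb E[My].\tag{2}$$
In particular, the risk premium $\mathbb Ez-\mathcal U(z)$ equals $\mathbb E\psi(z)$.

For $\Lambda\ge0$, define
$$H(\Lambda)=\sup_{(z,M)}\Big\{\frac{\Lambda^2}{2d}\operatorname{Var}M-\mathbb E\psi(z)\Big\},\qquad \Psi(\Lambda)=\frac{(d\pi-\Lambda)^2}{2d}+H(\Lambda).\tag{3}$$
The function $H$ takes values in $[0,\infty]$. It is convex, nondecreasing and lower semicontinuous, with $H(0)=0$. Thus $\Psi(0)=S_0$, and $\Psi$ has a unique minimizer $\Lambda^*\in[0,d\pi]$. We write $S_\infty=\Psi(\Lambda^*)$.

**Lemma 2.** *Let $\ell=\sqrt{d/\gamma}$ and $\kappa=\beta^2(1-\alpha)/\alpha$. The four cases give the following values.*

| Consumer | $H(\Lambda)$ | $\Lambda^*$ | $S_\infty$ |
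|---|---|---|---|
| Risk neutral | $0$ | $d\pi$ | $0$ |
| Mean–variance | $0$ if $\Lambda\le\ell$, else $\infty$ | $\min\{\ell,d\pi\}$ | $(\sqrt{S_0}-1/\sqrt{2\gamma})_+^2$ |
| Mean–CVaR | $\kappa\Lambda^2/(2d)$ | $d\pi/(1+\kappa)$ | $S_0\kappa/(1+\kappa)$ |
| Exponential | $\infty$ for $\Lambda>0$ | $0$ | $S_0$ |

*Proof.* See Appendix B.

The next lemma limits the saving from each type in terms of its rent and the slope of that rent.

**Lemma 3.** *In every program, $U$ is Lipschitz. At each interior point $b$ where $U$ is differentiable, and for every $\Lambda\ge0$,*
$$s(b)\le\Psi(\Lambda)-\Lambda U'(b)-U(b).\tag{4}$$

*Proof.* See Appendix C.

## IV. SO's Saving

### A. With a Prior on the Baseline

Let $b$ have distribution function $G$ and density $g$. We call the prior *regular* if $g$ is positive and continuously differentiable on $B$ and $G/g$ is nondecreasing. Uniform and truncated normal priors are regular.

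**Theorem 1.** *For a regular prior and any law of $\theta$ as in Section II, every program satisfies*
$$\int_B s\,g\,db\ \le\ S^*:=\int_B\Psi\Big(\min\Big\{\frac{G(b)}{g(b)},\Lambda^*\Big\}\Big)g(b)\,db.\tag{5}$$
*If consumption is certain, there are truthful mechanisms whose expected saving is arbitrarily close to $S^*$. They attain $S^*$ in the risk neutral, mean–variance and mean–CVaR cases.*

*Proof.* See Appendix D.

For mean–variance consumers, (5) reads
$$S^*=\frac1{2d}\,\mathbb E\Big[\Big(d\pi-\min\Big\{\frac Gg,\sqrt{\frac d\gamma}\Big\}\Big)_+^2\Big].$$
Suppose that $d\pi>\ell$. In the optimal mechanism, types with $G/g<\ell$ receive a deterministic contract and an information rent. All higher types face the same lottery, relative to their report, and earn no rent. If $d\pi\le\ell$, randomization adds nothing.

In the mean–CVaR case the optimal gamble has $z=0$, so the gain of a truthful consumer is certain and only a misreport creates risk. In the exponential case the construction uses rare outcomes of growing size, and its limit should not be read as a practical design.

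Table II evaluates (5) for a uniform prior. With certain consumption, the first row is also the best that a deterministic program can do under any risk attitude.

**Table II. Optimal fraction $S^*/S_0$, uniform prior**

| $W/(d\pi)$ | 1 | 2 | 10 | $\to\infty$ |
|---|---|---|---|---|
| Risk neutral | 0.333 | 0.167 | 0.033 | 0 |
| Mean–variance, $\ell=d\pi/2$ | 0.417 | 0.333 | 0.267 | 0.250 |
| Mean–CVaR, $\alpha=0.2$, $\beta=0.5$ | 0.583 | 0.542 | 0.508 | 0.500 |

### B. Without a Prior

The mechanism of [1] uses no prior. The natural measure for such a mechanism is the saving that it guarantees for all types.

**Theorem 2.** *Let $\omega=W/(d\pi)$. Every program satisfies*
$$\inf_{b\in B}s(b)\le S_\infty+S_0\,\frac{\omega}{e^{\omega}-1}.\tag{6}$$
*If consumption is certain, there are truthful mechanisms whose saving is the same for all types and arbitrarily close to $S_\infty$. They attain $S_\infty$ in the risk neutral, mean–variance and mean–CVaR cases.*

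*Proof.* See Appendix E.

### C. Removing the Cost of the Deadband

Now let the consumer be mean–variance, with $R:=d\pi-\ell>0$. Then $S_\infty=R^2/(2d)$. Uncertain consumption exposes the consumer to risk, but the optimal program has to impose risk anyway. We choose the tariff so that $\theta$ supplies part of it.

The shape of the tariff comes from the equality case of (4) at $\Lambda=\ell$, in which $w-\ell x/d$ is constant. A consumer who optimizes after observing $\theta$ has $\partial w/\partial\theta=-x/d$. Together these relations suggest $x\propto e^{-\theta/\ell}$.

Set $r=R/\ell$ and $\rho=e^{-\epsilon/\ell}$, and assume that
$$(1-\rho)(1+r)(1+r/\rho^3)\le1.\tag{7}$$
For any $R$, this holds when $\epsilon$ is small enough. For any $\epsilon$, it holds when $R\le\ell e^{-4\epsilon/\ell}$.

Let $Z(\xi)=e^{-(\xi+\epsilon)/\ell}$ and $\mu_k=\mathbb E[Z(\theta)^k]$. Define
$$a_1=d\pi,\qquad a_0=-\frac{d\pi R\,(1/\mu_2-1/\mu_1)}{d\pi-R/\mu_1},\qquad p=\frac{R/\mu_1-a_0}{a_1-a_0}.$$

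**Stage 1 (Reporting).** The consumer reports $f$.

**Stage 2 (DR Event).** The SO calls the consumer ($j=1$) with probability $p$, and otherwise does not ($j=0$). The permitted consumptions and their payments are parametrized by $\xi\in[-\epsilon,\epsilon]$:
$$q=f+\xi-a_jZ(\xi),\qquad t=\frac{\ell a_jZ(\xi)}d+\frac{a_j^2Z(\xi)^2}{2d}-\frac{\ell R}{2d}.\tag{8}$$
Consumption outside this band incurs a fixed fine, large enough that no type ever chooses it.

**Theorem 3.** *Let the consumer be mean–variance, let $R>0$, and let (7) hold. For every law of $\theta$ on $[-\epsilon,\epsilon]$ with mean zero, the mechanism (8) is well defined and individually rational, and $f=b$ is an optimal report. Every type delivers $\mathbb Ex=R$ and yields the saving $s(b)=S_\infty$.*

*Proof.* See Appendix F.

By (6), no program can guarantee more than this, apart from a term that is exponentially small in $W$.

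### D. With Recruitment Cost

Suppose that the SO approaches $N$ consumers at a cost of $\pi_{\rm rec}$ each and needs an expected net reduction $\Delta Q>0$.

**Corollary 1.** *Let the consumers be mean–variance, with independent types uniform on $B$. The expected cost of every program that delivers $\Delta Q$ is at least*
$$N\pi_{\rm rec}+\frac{\Delta Q^2}{2Nd}+\frac{\Delta Q}{\sqrt{\gamma d}}-\frac{\Delta Q+N\ell}{2\gamma W}.$$
*If (7) holds with $R=\Delta Q/N$, then the mechanism (8) with $\pi=(R+\ell)/d$ delivers $\Delta Q$ at a cost equal to the first three terms.*

*Proof.* See Appendix G.

The first two terms are the cost with known baselines. The third is the cost of private baselines as $W\to\infty$. It does not depend on $N$, so in this limit additional recruitment does not reduce it.

### E. With Several Events

Let $x$ now be a vector of reductions over a season. Its value to the SO is $\boldsymbol\pi^{\top}x$, with $\boldsymbol\pi\ne0$. The consumer's discomfort is $\frac12x^{\top}D^{-1}x$, where $D$ is positive definite and may describe load shifting. The consumer applies (1) to its total gain. The saving with known baselines is $S_0=\frac12\boldsymbol\pi^{\top}D\boldsymbol\pi$.

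**Corollary 2.** *Let the consumer be mean–variance. Suppose that the bounded set of mean baseline profiles contains a segment $b_0+[0,\omega]D\boldsymbol\pi$. Then no program guarantees more than*
$$\Big(\sqrt{S_0}-\frac1{\sqrt{2\gamma}}\Big)_+^2+S_0\frac{\omega}{e^\omega-1}.$$
*If consumption is certain, the first term is guaranteed by a mechanism that asks only for $\boldsymbol\pi^{\top}b$ and makes one draw for the season.*

*Proof.* See Appendix H.

For $m$ separate events with common $d$ and $\pi$, the guaranteed fraction of $S_0$ is
$$\Big(1-\frac{1}{\pi\sqrt{\gamma dm}}\Big)_+^2.$$
This tends to one for every $\gamma>0$, even if the baselines of different events are unrelated.

## V. Optimal Program vs. Rare Calling

Let consumption be certain in Theorem 3. Then $a_0=0$ and
$$p=1-\frac{1}{\pi\sqrt{\gamma d}}.$$
The same outcome can be obtained from the mechanism of [1]. Use this $p$, the reward rate $\pi_2=\pi$, and any nonnegative penalty that vanishes at $q=f$. Charge an enrollment fee $\ell R/(2d)$, and add a fixed payment $\pi\ell-d\pi^2/2$, possibly negative, when the consumer is called.

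A truthful consumer then has the same gains as under (8). Its weight $M=(d\pi-x)/\ell$ vanishes when it is called, and no strategy raises its gain when it is not called. By (2), truthful reporting is optimal. The architecture of [1], with two lump sums, thus attains $S_\infty$ with no inflation. Its calling probability increases with the value of the reduction.

The bound also shows when this cannot help. In the example of [1, Section III], $d\le0.4$ kWh²/\$ and the reward is \$0.05/kWh. With $\pi$ equal to that reward, the condition $d\pi>\ell$ requires $\gamma>1000$ per dollar. For a single event of that size and any smaller $\gamma$, Theorem 1 gives the same bound as under risk neutrality. Useful lotteries require larger stakes, as in Corollary 2, or aversion to small risks, as in the mean–CVaR case.

## VI. Conclusion

For quadratic utility, a known risk attitude, a regular prior and certain consumption, we found the exact saving available from voluntary DR with a private baseline. Random calling replaces information rent by exposure to risk, and it has no value under risk neutrality. For mean–variance consumers and a wide range of baselines, uncertainty that satisfies (7) adds no cost.

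The upper bounds remain valid when (7) fails, but we have not determined the optimum there. We also leave open the optimum when $d$ or the risk attitude is private.

## References

[1] D. Muthirayan, E. Baeyens, P. Chakraborty, K. Poolla and P. P. Khargonekar, "A minimal incentive-based demand response program with self reported baseline mechanism," arXiv:1901.02923, 2019.

[2] D. Muthirayan, D. Kalathil, K. Poolla and P. Varaiya, "Mechanism design for demand response programs," arXiv:1712.07742, 2017.

[3] J. Vuelvas, F. Ruiz and G. Gruosso, "Limiting gaming opportunities on incentive-based demand response programs," *Applied Energy*, vol. 225, 2018.

[4] B. Satchidanandan, M. Roozbehani and M. A. Dahleh, "A two-stage mechanism for demand response markets," arXiv:2205.12236, 2022.

[5] N. Astier and T.-O. Léautier, "Demand response: Smart market designs for smart consumers," *The Energy Journal*, vol. 42, no. 3, 2021.

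[6] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, 1981.

[7] D. P. Baron and R. B. Myerson, "Regulating a monopolist with unknown costs," *Econometrica*, vol. 50, 1982.

[8] S. A. Matthews, "Selling to risk averse buyers with unobservable tastes," *Journal of Economic Theory*, vol. 30, 1983.

[9] E. Maskin and J. Riley, "Optimal auctions with risk averse buyers," *Econometrica*, vol. 52, 1984.

[10] R. Arnott and J. E. Stiglitz, "Randomization with asymmetric information," *RAND Journal of Economics*, vol. 19, 1988.

[11] S. Gauthier and G. Laroque, "On the value of randomization," *Journal of Economic Theory*, vol. 151, 2014.

[12] F. Ederer, R. Holden and M. Meyer, "Gaming and strategic opacity in incentive provision," *RAND Journal of Economics*, vol. 49, 2018.

[13] A. Gershkov, B. Moldovanu, P. Strack and M. Zhang, "Optimal auctions: Non-expected utility and constant risk aversion," *Review of Economic Studies*, vol. 89, 2022.

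[14] J. A. Mirrlees, "The theory of moral hazard and unobservable behaviour: Part I," *Review of Economic Studies*, vol. 66, 1999.

[15] A. Ben-Tal and M. Teboulle, "An old-new concept of convex risk measures: The optimized certainty equivalent," *Mathematical Finance*, vol. 17, 2007.

[16] F. Maccheroni, M. Marinacci, A. Rustichini and M. Taboga, "Portfolio selection with monotone mean-variance preferences," *Mathematical Finance*, vol. 19, 2009.

[17] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *Journal of Risk*, vol. 2, 2000.

[18] A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming*, SIAM, 2009.

## Appendix

### A. Proof of Lemma 1

Raise the report and every consumption decision by $h$. The payment is unchanged, and $x$ becomes $x-h$. Optimality requires $h=0$ to minimize $\mathbb E(x-h)^2$, so $\mathbb Ex=0$. The saving is then $-\mathbb Et$, and individual rationality gives $\mathbb Et\ge\mathbb Ex^2/(2d)$. ∎

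### B. Proof of Lemma 2

It suffices to compute $H$. The other columns follow by minimizing $\Psi$.

*Risk neutral.* Here $M=1$ and $\psi=0$.

*Mean–variance.* Here $M=(1-\gamma z)_+$, and $\psi(z)\ge(1-M)^2/(2\gamma)$ with equality for $z\le1/\gamma$. The expression maximized in (3) is therefore at most $(\Lambda^2-\ell^2)\operatorname{Var}M/(2d)$. Every bounded $M\ge0$ with mean one gives equality when paired with $z=(1-M)/\gamma$. Its variance can be any nonnegative number.

*Mean–CVaR.* Here $M\in[m_-,m_+]$, with $m_-=1-\beta$ and $m_+=1-\beta+\beta/\alpha$. From $\mathbb E[(M-m_-)(m_+-M)]\ge0$ we get
$$\operatorname{Var}M\le(1-m_-)(m_+-1)=\kappa.$$
Equality holds at zero premium if $z=0$ and $M$ equals $m_+$ with probability $\alpha$ and $m_-$ otherwise.

*Exponential.* Here $M=e^{-\gamma z}$, so $\mathbb E\psi(z)=-\mathbb E\log M/\gamma$. Let $M=(1+\delta)/(2\delta)$ with probability $\delta$ and $M=1/2$ otherwise. The premium is at most $(\log2)/\gamma$, while $\operatorname{Var}M\to\infty$ as $\delta\to0$. ∎

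### C. Proof of Lemma 3

Let $x$ and $w$ be the reduction and gain of type $b$. If type $b+h$ imitates it, the reduction is $x+h$ and the gain is $w-hx/d-h^2/(2d)$. Hence
$$\mathcal U(w-hx/d)\le U(b+h)+\frac{h^2}{2d}.\tag{9}$$
The left side is at least $U(b)-|h|\,\|x\|_\infty/d$. Since $x$ is bounded uniformly in $b$, the function $U$ is Lipschitz.

Let $U$ be differentiable at an interior point $b$. The function $A(h)=\mathcal U(w-hx/d)-hU'(b)$ is concave, and (9) gives $A(h)\le A(0)+o(h)$. So $A$ is maximized at zero. Let $\eta^*$ attain (1) for $w$, and put $z=w-\eta^*$. Then $(\eta^*,0)$ maximizes
$$(\eta,h)\mapsto\eta+\mathbb Ev(w-hx/d-\eta)-hU'(b).$$

We use the following standard fact [18, Ch. 7]. If a random concave function on $\mathbb R^2$ is finite and has finite expectation everywhere, then each supergradient of its expectation is the expectation of a measurable selection of its supergradients. It gives a supergradient $M$ of $v$ at $z$ such that
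$$\mathbb EM=1,\qquad\mathbb E[Mx]=-dU'(b).$$
Since $z$ is bounded, so is $M$. Thus $(z,M)$ is a gamble.

Now $\mathbb Et=U(b)+\mathbb E\psi(z)+\mathbb Ex^2/(2d)$. Completing the square gives
$$s(b)+U(b)+\Lambda U'(b)=\frac{\mathbb E(d\pi-\Lambda M)^2}{2d}-\mathbb E\psi(z)-\frac{\mathbb E(x-d\pi+\Lambda M)^2}{2d}.\tag{10}$$
Finally, $\mathbb E(d\pi-\Lambda M)^2=(d\pi-\Lambda)^2+\Lambda^2\operatorname{Var}M$. The right side of (10) is therefore at most $\Psi(\Lambda)$. ∎

### D. Proof of Theorem 1

*Upper bound.* Let $\chi=\min\{G,\Lambda^*g\}$. It is Lipschitz and vanishes at $\underline b$. Regularity gives $Gg'\le g^2$. Where $G>\Lambda^*g$, we therefore have
$$\chi'=\Lambda^*g'\le\Lambda^*g^2/G\le g.$$
Elsewhere $\chi=G$. So $\chi'\le g$ almost everywhere.

Apply (4) with $\Lambda=\chi(b)/g(b)$, multiply by $g$, and integrate by parts:
$$\int_B sg\le S^*-\int_B(\chi U'+gU)=S^*-\chi(\bar b)U(\bar b)-\int_B(g-\chi')U\le S^*.$$

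*Construction from finitely many gambles.* Let $\theta=0$. Fix a finite family $\mathcal F$ of gambles $(z_i,M_i)$ that contains the trivial one. Define
$$\Psi_i(\Lambda)=\frac{\mathbb E(d\pi-\Lambda M_i)^2}{2d}-\mathbb E\psi(z_i),\qquad\Psi_{\mathcal F}=\max_i\Psi_i.$$
Each $\Psi_i$ is strictly convex, with slope $-\pi$ at zero and nonnegative slope at $d\pi$. So $\Psi_{\mathcal F}$ has a unique minimizer $\Lambda_{\mathcal F}\in(0,d\pi]$.

Assign a gamble to each $\Lambda\in[0,\Lambda_{\mathcal F}]$ as follows. For $\Lambda<\Lambda_{\mathcal F}$, take the first index that attains the maximum. At $\Lambda_{\mathcal F}$, zero is a convex combination of the slopes of the maximizing functions, and we take the corresponding probability mixture of their gambles. A mixture of gambles is a gamble, and its function is the same mixture of the $\Psi_i$.

Put $\Lambda(b)=\min\{G(b)/g(b),\Lambda_{\mathcal F}\}$, and let $(z_b,M_b)$ be the gamble assigned to $\Lambda(b)$. Define
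$$x_b=d\pi-\Lambda(b)M_b,\qquad\sigma(b)=-\frac{\mathbb E[M_bx_b]}d,\qquad U(b)=-\int_b^{\bar b}\sigma.$$
The number $\sigma(b)$ is the slope of the assigned function at $\Lambda(b)$, and hence a subgradient of $\Psi_{\mathcal F}$ there. It follows that $\sigma$ is nondecreasing and nonpositive, and that it vanishes where $G/g\ge\Lambda_{\mathcal F}$. So $U$ is convex and nonnegative.

After a report $f$, the SO draws $(z_f,M_f)$, prescribes $q=f-x_f$, and pays
$$t=\frac{x_f^2}{2d}+z_f-\mathbb Ev(z_f)+U(f).$$
All quantities are bounded, so a fixed fine makes obedience optimal for every type after every report and draw. By (2), type $b=f+h$ obtains at most
$$U(f)+h\sigma(f)-\frac{h^2}{2d}\le U(b)-\frac{h^2}{2d},$$
and it obtains $U(b)$ when $h=0$. The mechanism is truthful and individually rational.

The computation in (10) applies to $(z_b,M_b)$ with $\sigma(b)$ in place of $U'(b)$, and its last term is zero. Thus
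$$s(b)=\Psi_{\mathcal F}(\Lambda(b))-\Lambda(b)\sigma(b)-U(b).$$
By Fubini's theorem, $\int Ug=-\int\sigma G$. Moreover $\sigma G=\sigma\Lambda g$ everywhere. The expected saving is therefore
$$\int_B\ \min_{0\le\Lambda\le G(b)/g(b)}\Psi_{\mathcal F}(\Lambda)\ g(b)\,db.\tag{11}$$

*Passage to the limit.* Choose a sequence of gambles, starting with the trivial one, whose pairs $(\operatorname{Var}M,\mathbb E\psi(z))$ are dense among all such pairs. Let $\mathcal F_n$ consist of its first $n$ members. Then $\Psi_{\mathcal F_n}\uparrow\Psi$ pointwise.

Fix $y\ge0$. Let $\Lambda_n$ minimize $\Psi_{\mathcal F_n}$ on $[0,y]$, and let $\bar\Lambda$ be a limit point of $(\Lambda_n)$. For each $k$, continuity and monotonicity give
$$\Psi_{\mathcal F_k}(\bar\Lambda)\le\lim_n\Psi_{\mathcal F_n}(\Lambda_n).$$
Letting $k\to\infty$ shows that the minima increase to $\min_{[0,y]}\Psi=\Psi(\min\{y,\Lambda^*\})$. By monotone convergence, (11) tends to $S^*$.

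*Attainment.* The trivial gamble suffices in the risk neutral case, and in the mean–variance case with $d\pi\le\ell$. In the mean–variance case with $d\pi>\ell$, add a gamble with $z=(1-M)/\gamma$ and $\operatorname{Var}M=d\pi/\ell-1$. Its function has slope zero at $\ell$. In the mean–CVaR case, add the extremal gamble of Appendix B. In each case $\Psi_{\mathcal F}=\Psi$ on $[0,\Lambda^*]$ and $\Lambda_{\mathcal F}=\Lambda^*$, so (11) equals $S^*$. ∎

### E. Proof of Theorem 2

If $\Lambda^*=0$, then $S_\infty=S_0$ and Theorem 1 with a uniform prior gives (6). Otherwise put $y=b-\underline b$ and take $g\propto e^{y/\Lambda^*}$. This prior is regular, with $G/g=\Lambda^*(1-e^{-y/\Lambda^*})$. Convexity of $\Psi$ and $S_\infty\ge0$ give
$$\Psi(G/g)\le S_\infty+S_0e^{-y/\Lambda^*}.$$
The mean of $e^{-y/\Lambda^*}$ is $k/(e^k-1)$, where $k=W/\Lambda^*\ge\omega$. This expression decreases in $k$, so Theorem 1 gives (6).

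For the construction, offer every report the gamble assigned to $\Lambda_{\mathcal F}$ in Appendix D, with $\Lambda=\Lambda_{\mathcal F}$ and $U=0$. Then $\sigma=0$, and the same argument proves truthfulness. Every type yields $\min\Psi_{\mathcal F}$. The limit argument with $y=d\pi$ and the attainment argument apply as before. ∎

### F. Proof of Theorem 3

*Parameters.* Condition (7) is equivalent to
$$\frac{r(1-\rho)}{\rho^3}\le\rho-\frac r{1+r}.\tag{12}$$
It holds if $r\le\rho^4$, because $r(1-\rho)/\rho^3+r\le r/\rho^3$. Whenever it holds, its right side is positive.

On $[-\epsilon,\epsilon]$ we have $0<Z\le1$. Jensen's inequality and $\mathbb E\theta=0$ give $\mu_1\ge\rho$ and $\mu_1^2\le\mu_2\le\mu_1$. Since $R/(d\pi)=r/(1+r)<\rho$, it follows that $a_0\le0<R/\mu_1<a_1$. Hence $p\in(0,1)$. By (12),
$$-\frac{a_0}\ell=\frac{r(1/\mu_2-1/\mu_1)}{1-\frac{r}{(1+r)\mu_1}}\le\frac{r(1-\rho)/\rho^2}{1-\frac{r}{(1+r)\rho}}\le\rho^2.\tag{13}$$

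Let $J$ be the random call indicator, which is independent of $\theta$. The definitions give
$$\mathbb Ea_J=\frac R{\mu_1},\qquad\mathbb Ea_J^2=(a_0+a_1)\mathbb Ea_J-a_0a_1=\frac{d\pi R}{\mu_2}.\tag{14}$$

*Second stage.* If $\epsilon=0$, each band is a single point. If $\epsilon>0$, then (13) gives $\partial q/\partial\xi=1+a_jZ(\xi)/\ell>0$, so (8) defines $t$ as a function of $q$.

Put $\zeta=b+\theta-f$. The choice $\xi$ gives the reduction $\zeta-\xi+a_jZ(\xi)$ and the gain
$$\frac{a_jZ(\xi)}d(\ell-\zeta+\xi)-\frac{(\zeta-\xi)^2}{2d}-\frac{\ell R}{2d}.$$
The derivative of this gain in $\xi$ is $(\zeta-\xi)(1+a_jZ(\xi)/\ell)/d$. The best $\xi$ is therefore the point of $[-\epsilon,\epsilon]$ nearest to $\zeta$. Since $\mathcal U$ is monotone, it is optimal to make this choice in every outcome.

Denote the resulting gain by $w_j(\zeta)$. It has a Lipschitz derivative, which equals $-a_jZ(\zeta)/d$ on $[-\epsilon,\epsilon]$. Moreover,
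$$w_j''(\zeta)=\begin{cases}a_jZ(\zeta)/(d\ell),&|\zeta|<\epsilon,\\-1/d,&|\zeta|>\epsilon.\end{cases}\tag{15}$$

*The truthful report.* If $f=b$, then $x=a_JZ(\theta)$ and $w=\ell x/d-\ell R/(2d)$. By (14),
$$\mathbb Ex=R,\qquad\mathbb Ex^2=d\pi R,\qquad\operatorname{Var}x=\ell R.$$
Put $M=(d\pi-x)/\ell$ and $z=(1-M)/\gamma=\ell(x-R)/d$. Since $x\le d\pi$, we have $M\ge0$. Also $\mathbb EM=1$ and $\mathbb E[Mx]=0$. So $(z,M)$ is a gamble, and $w=z+\ell R/(2d)$. By (2),
$$\mathcal U(w)=\frac{\ell R}{2d}-\frac\gamma2\cdot\frac{\ell^2}{d^2}\,\ell R=0.$$
The mechanism is thus individually rational. Its saving is
$$\pi R-\mathbb Ew-\frac{\mathbb Ex^2}{2d}=\pi R-\frac{\ell R}{2d}-\frac{\pi R}2=\frac{R^2}{2d}=S_\infty.$$

*Other reports.* Keep $x$ and $M$ as just defined. For $h=b-f$, let
$$F(h)=\mathbb E[Mw_J(\theta+h)].$$
By (2), the value of the report $f$ is at most $F(h)-F(0)$. We have $F'(0)=-\mathbb E[Mx]/d=0$, so it remains to show that $F$ is concave.

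The derivative $F'$ is Lipschitz, and Fubini's theorem gives $F''(h)=\mathbb E[Mw_J''(\theta+h)]$ for almost every $h$. Let $I_h$ be the indicator of $|\theta+h|>\epsilon$.

If $|h|>2\epsilon$, then $I_h=1$ and $F''(h)=-1/d$.

If $|h|\le2\epsilon$, we use the identity
$$\mathbb E[Ma_JZ(\theta+h)]=e^{-h/\ell}\,\mathbb E[Mx]=0.$$
Together with (15), it gives, for almost every such $h$,
$$F''(h)=-\frac1d\,\mathbb E\Big[MI_h\Big(1+\frac{a_JZ(\theta+h)}\ell\Big)\Big].$$
Here $Z(\theta+h)\le\rho^{-2}$, and $a_J\ge-\rho^2\ell$ by (13). Hence $F''(h)\le0$. So $F$ is concave, and $f=b$ is optimal. ∎

### G. Proof of Corollary 1

The two conditions in Definition 1 do not involve $\pi$. We may therefore apply Theorem 1 to each consumer with $R=\Delta Q/N$ and $\pi=(R+\ell)/d$. For $0\le y\le\ell$,
$$\frac{(d\pi-y)^2-R^2}{2d}\le\pi(\ell-y).$$
With the uniform prior, this gives $S^*\le R^2/(2d)+\pi\ell^2/(2W)$. The total expected payment is at least $\pi\Delta Q-NS^*$. Substituting and adding the recruitment cost gives the lower bound.

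Under (8), each consumer reduces by $R$ and is paid $\pi R-R^2/(2d)=R^2/(2d)+R/\sqrt{\gamma d}$, both in expectation. ∎

### H. Proof of Corollary 2

Put $\tilde d=\boldsymbol\pi^\top D\boldsymbol\pi$, $\tilde x=\boldsymbol\pi^\top x$ and $x^\perp=x-\tilde xD\boldsymbol\pi/\tilde d$. Since $\boldsymbol\pi^\top x^\perp=0$,
$$\tfrac12x^\top D^{-1}x=\frac{\tilde x^2}{2\tilde d}+\tfrac12(x^\perp)^\top D^{-1}x^\perp.$$
When one type on the segment imitates another, $x^\perp$ is the same for both. Replace the payment by
$$\tilde t=t-\tfrac12(x^\perp)^\top D^{-1}x^\perp\le t.$$
This yields a scalar program with type $\boldsymbol\pi^\top b$, curvature parameter $\tilde d$, unit value of reduction, and range of width $\omega\tilde d$. Its saving is at least that of the original program. Theorem 2 and Lemma 2 give the bound.

Conversely, apply the scalar mechanism of Theorem 2 to $\boldsymbol\pi^\top q$, on an interval containing every value of $\boldsymbol\pi^\top b$. The payment does not depend on $x^\perp$, so the consumer chooses $x^\perp=0$. The saving is then the scalar value $(\sqrt{S_0}-1/\sqrt{2\gamma})_+^2$. ∎
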